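# Sharp Rates and Minimax Estimation of $f$-Divergences from Random Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The random mixture (RAM) estimator of Rubenstein, Bousquet, Djolonga, Riquelme and Tolstikhin estimates the $f$-divergence between a known distribution and a mixture whose mixing law can only be sampled. We determine its exact worst-case rates of bias and concentration, under the original assumptions, for the KL, Jensen–Shannon, squared Hellinger, $f_\beta$- and $\alpha$-divergences. For all of these except KL, the tail bound needs no moment assumption. We then find the minimax rate over all estimators. If $f''(x)\asymp x^{a-2}$ near zero and the density ratio has a bounded moment of order $k\ge2$, this rate is $N^{-1/2}+(N\log N)^{-a(1-1/k)}$. RAM attains it exactly when $a(1-1/k)\ge1/2$, and a polynomial correction of RAM attains it otherwise.

## 1 Introduction and related literature

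Autoencoder models often require the divergence $D_f(Q_Z\|P_Z)$ between an aggregate posterior $Q_Z=\int Q_{Z|x}\,dQ_X(x)$ and a prior $P_Z$. The prior and the encoder $Q_{Z|X}$ are known, while $Q_X$ is observed through an i.i.d. sample $X_1,\dots,X_N$. Rubenstein et al. [1] proposed the RAM estimator $D_f(\hat Q_Z^N\|P_Z)$, where $\hat Q_Z^N=\frac1N\sum_iQ_{Z|X_i}$. They proved bias and tail bounds whose exponents do not depend on the dimension, but gave no lower bounds.

Sharper results are known in special cases. The bias for KL equals $\mathbb E\,\mathrm{KL}(\hat Q^N_Z\|Q_Z)$, a quantity studied in channel resolvability, and the KL case of our Theorem 2 is essentially contained in Hayashi's bounds [2, 3]. For additive Gaussian noise, Goldfeld et al. [4] obtain parametric rates for entropy estimation, and limit laws and deviation inequalities appear in [5, 6]. For discrete distributions, bounded differences give deviations of order $N^{-1/2}\log N$ for plug-in estimates of entropy and of Jensen–Shannon type divergences [7, 8]. On large finite alphabets, polynomial approximation often replaces $N$ by $N\log N$ in the bias of a plug-in estimator [9, 10, 11]. These works do not give the optimal rates for general $f$ and general encoders.

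**Our main contribution** is to determine those rates, both for RAM and for the best possible estimator. For example, under the fourth moment condition of [1], their bias bound for the squared Hellinger distance is $N^{-1/5}$, and they obtain no tail bound for this distance. We show that the worst-case bias is of order $N^{-3/8}$, that the fluctuations are always sub-Gaussian at scale $N^{-1/2}$, and that the minimax error is of order $(N\log N)^{-3/8}$.

Several tools are borrowed. The tail bound uses Marton's inequality [12]. The minimax theorem follows the scheme of polynomial approximation and moment matching in [9, 10]. It uses one polynomial of degree about $\sqrt{N\log N}$, as Vinayak et al. [13] do for binomial mixtures, and its least favourable priors adapt the square nodes of Špalek [14]. The main additional difficulty is that a general encoder makes the values of the estimated density strongly dependent across points. In both the tail bound and the minimax upper bound, we control this dependence using only the fact that each $Q_{Z|x}$ has mass one.

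Section 2 states the results, Section 3 gives applications, and Section 4 concludes. Full proofs are in Appendix B.

## 2 Random mixture estimator and sharp convergence results

A *model* consists of $P=P_Z$, a kernel $Q_{Z|x}\ll P$ with jointly measurable densities $r_x=dQ_{Z|x}/dP$, and a law $Q_X$. The underlying spaces are arbitrary. Write
$$r=\mathbb E\,r_X,\qquad \hat r=\frac1N\sum_{i=1}^N r_{X_i},\qquad D=\int f(r)\,dP,\qquad \hat D_N=\int f(\hat r)\,dP .$$
Thus $\hat D_N$ is RAM. Its bias is $\mathrm{Bias}_N=\int(\mathbb Ef(\hat r)-f(r))\,dP\ge0$, which equals $\mathbb E\hat D_N-D$ when $D$ is finite. Theorems 1 and 2 of [1] assume, respectively, that $I_\chi$ and $m_4$ are finite, where
$$I_\chi=\mathbb E\,\chi^2(Q_{Z|X}\|Q_Z)=\int_{r>0}\frac{\operatorname{Var}r_X}{r}\,dP,\qquad m_k=\mathbb E\int r_X^k\,dP .$$
Throughout, $k\ge2$ is real and $\rho=1-1/k$.

**Definition 1 (Index).** Let $f$ be continuous and convex on $[0,\infty)$, with $f(1)=f'(1)=0$ and $f'$ locally absolutely continuous on $(0,\infty)$. For $a,L>0$ we write $f\in\mathcal F(a,L)$ if, almost everywhere,
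$$f''(x)\le Lx^{a-2}\ \text{ on }(0,1],\qquad f''(x)\le L/x\ \text{ on }(1,\infty).$$
We say that $f$ has *index* $a$ if, in addition, $f$ is $C^2$ on $(0,\infty)$ and $f''(x)\ge\ell x^{a-2}$ on $(0,1]$ for some $\ell>0$.

KL and Jensen–Shannon (JS) have index $1$, squared Hellinger ($\mathrm H^2$) has index $1/2$, $f_\beta$ has index $\beta\in(0,\infty)$, and the $\alpha$-divergence with $|\alpha|<1$ has index $(1+\alpha)/2$. See Appendix A. We do not revisit total variation and $\chi^2$, for which all rates in [1] are already $N^{-1/2}$ or faster.

### 2.1 Convergence rates for the bias

**Table 1: Rate of $\mathrm{Bias}_N$. The rows of Theorems 1 and 2 are optimal.**

| Assumption | Result | KL | $\mathrm H^2$ | JS | $f_\beta$, $\frac12<\beta<1$ | $f_\beta$, $1<\beta<\infty$ | $f_\alpha$, $-1<\alpha<1$ |
|---|---|---|---|---|---|---|---|
| $I_\chi<\infty$ | [1] | $N^{-1}$ | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/4}$ | $N^{-1/4}$ | – |
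| | Theorem 1 | $N^{-1}$ | $N^{-1/2}$ | $N^{-1}$ | $N^{-\beta}$ | $N^{-1}$ | $N^{-\frac{1+\alpha}2}$ |
| $m_4<\infty$ | [1] | $N^{-1/3}\log N$ | $N^{-1/5}$ | $N^{-1/3}\log N$ | $N^{-1/3}$ | $N^{-1/2}$ | $N^{-\frac{1+\alpha}{5+\alpha}}$ |
| | Theorem 2 | $N^{-3/4}$ | $N^{-3/8}$ | $N^{-3/4}$ | $N^{-3\beta/4}$ | $N^{-\min(3\beta/4,1)}$ | $N^{-\frac{3(1+\alpha)}8}$ |

**Theorem 1 (Bias under finite $\chi^2$-information).** *Let $f\in\mathcal F(a,L)$ and $I_\chi<\infty$. If $a\ge1$, then $\mathrm{Bias}_N\le LI_\chi/N$. If $a<1$, then*
$$\mathrm{Bias}_N\le \frac{LI_\chi}N+\frac{L}{a(1-a)}\Big(\frac{I_\chi}N\Big)^a .$$

**Theorem 2 (Bias under a moment bound).** *Let $f\in\mathcal F(a,L)$ and $m_k\le B$. Then*
$$\mathrm{Bias}_N\le C\,L\,N^{-\min(a\rho,1)},$$
*where $C$ depends only on $a$, $k$ and $B$.*

*Proof sketch (full proofs in Appendix B.1).* The bias is an integral of Jensen gaps, and a Jensen gap is monotone in $f''$. This reduces both theorems to power functions. For these, we use a variance bound where $r$ is large and a direct bound where $r$ is small.

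### 2.2 Tail bounds and Monte-Carlo estimation

**Table 2: Scale of the deviations of $\hat D_N$ from its mean. The second row is optimal.**

| Result | KL | $\mathrm H^2$ | JS | $f_\beta$, $\frac12<\beta<1$ | $f_\beta$, $1<\beta<\infty$ | $f_\alpha$ |
|---|---|---|---|---|---|---|
| [1] | $N^{-1/6}\log N$ | – | $N^{-1/6}\log N$ | $N^{-1/6}$ | $N^{-1/2}$ | $N^{\frac{1-3\alpha}{5+\alpha}}$ for $\frac13<\alpha<1$ |
| Theorem 3 | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-\frac{\min(1,1+\alpha)}2}$ for $-1<\alpha<1$ |

Let $f\in\mathcal F(a,L)$ and $b=\min(a,1/2)$. Let $A$ be any constant such that
$$f(0)-f(x)\le Ax^b\quad\text{on }[0,1].$$
Integrating $f''\le Lx^{b-2}$ twice shows that $A=L/(b(1-b))$ is admissible. Put $\kappa(x)=\mathrm{KL}(Q_{Z|x}\|P)$.

**Theorem 3 (Tail bounds).** *Let $f\in\mathcal F(a,L)$, and suppose that either*

*(i) $\Lambda:=\lim_{x\to\infty}f'(x)$ is finite, or*

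*(ii) $\sup_x\kappa(x)\le\bar\kappa<\infty$, in which case set $\Lambda:=L(\bar\kappa+\log2)$.*

*Then for every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\hat D_N-\mathbb E\hat D_N|\le\big(AN^{-b}+\Lambda N^{-1/2}\big)\sqrt{2\log(2/\delta)} .$$
*If we assume only $m_2<\infty$, then $(\operatorname{Var}\hat D_N)^{1/2}\le AN^{-b}+L\sqrt{2m_2/N}$.*

*Proof sketch (full proof in Appendix B.2).* The increasing part of $f$ gives bounded differences of order $1/N$. For the decreasing part, a single observation can have a much larger influence. However, the squared influences sum to at most $A^2N^{-2b}$ for every sample, which is what Marton's inequality requires.

Case (i) covers every column of Table 2 except KL. For KL we may take $L=1$ and $A=2/\sqrt e$, which gives
$$|\hat D_N-\mathbb E\hat D_N|\le(\bar\kappa+2)\sqrt{2\log(2/\delta)/N}.\tag{1}$$
The assumption $\sup_x\chi^2(Q_{Z|x}\|P)\le C$ of [1] implies (ii) with $\bar\kappa=\log(1+C)$.

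These bounds carry over to RAM-MC, the importance sampling version of RAM in [1]. Draw $M$ points from the defensive mixture $(P+\hat Q_Z^N)/2$ of [15], and average $2f(\hat r)/(1+\hat r)$ over them. Given the data, this average has mean $\hat D_N$ and variance at most $\frac2M\int f(\hat r)^2/(1+\hat r)\,dP$. We have $f(x)^2\le C(1+x)^3$ and $\mathbb E\int(1+\hat r)^2dP\le3+m_2$. So if $m_k\le B$, the mean squared error is $O(M^{-1}+N^{-1}+N^{-2a\rho})$.

### 2.3 Lower bounds and the minimax rate

**Theorem 4 (Optimality of the rates for RAM).** *Let $f$ have index $a$, and fix $I_0>0$, $k\ge2$ and $B>1$. There is $c>0$ such that, for all large $N$:*

*(i) some model with $I_\chi\le I_0$ has $\mathrm{Bias}_N\ge cN^{-\min(a,1)}$;*

*(ii) some model with $\sup_x\int r_x^k\,dP\le B$ has $\mathrm{Bias}_N\ge cN^{-\min(a\rho,1)}$;*

*(iii) some model with $\sup_x\int r_x^k\,dP\le B$ has $|\hat D_N-\mathbb E\hat D_N|\ge cN^{-\min(a,1/2)}$ with probability at least $1/4$.*

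*In (i) and (ii), the model can be chosen independently of $N$ at the cost of a factor $\log^{-2}N$.*

*Proof sketch (full proof in Appendix B.3).* For the bias, we use an encoder that occasionally reveals one of about $N$ equally likely labels. A constant fraction of the labels is missing from the sample. The remaining bounds come from a Bernoulli input.

To compare RAM with all other estimators, define
$$\mathcal R_N=\sup_{P,\;Q_{Z|X}}\ \inf_T\ \sup_{Q_X:\ m_k\le B}\big(\mathbb E(T-D)^2\big)^{1/2},$$
where $T$ is any estimator based on $X_1,\dots,X_N$, the prior and the encoder.

**Theorem 5 (Minimax rate).** *Let $f$ have index $a$, and fix $k\ge2$ and $B>1$. As $N\to\infty$, with constants depending only on $f$, $k$ and $B$,*
$$\mathcal R_N\asymp N^{-1/2}+(N\log N)^{-a\rho}.$$
*The worst-case root mean squared error of RAM over the same models is of order $N^{-1/2}+N^{-a\rho}$. Hence RAM is minimax rate-optimal if and only if $a\rho\ge1/2$.*

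*Proof sketch (full proof in Appendices B.4 and B.5).* We split off the singular part of $f$ near zero and apply RAM to the rest. We approximate the singular part by a polynomial and estimate that polynomial without bias from truncated density ratios. Unbiased estimation inflates the variance by a small power of $N$, but the normalization $\int r_x\,dP=1$ recovers a larger power. The lower bound uses two priors with about $\log N$ matching moments.

### 2.4 Discussion: assumptions and scope

Let $P=\mathcal N(0,I_d)$ and $Q_{Z|x}=\mathcal N(\mu(x),\Sigma(x))$, with $\|\mu(x)\|\le K$ and $\Sigma(x)$ diagonal with entries in $[\epsilon,1]$. Rubenstein et al. conjecture that $I_\chi<\infty$ in this setting, and verify it when the entries stay uniformly above $1/2$. The conjecture holds for every $\epsilon>0$. Indeed, $\mathbb E\,q(z|X)^2\le q(z)\sup_xq(z|x)$ gives
$$1+I_\chi\le\int\sup_xq(z|x)\,dz\le(2\pi\epsilon)^{-d/2}\int e^{-(\|z\|-K)_+^2/2}\,dz<\infty.\tag{2}$$
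We may also take $\bar\kappa=(K^2+d\log(1/\epsilon))/2$, so the constant in (1) is linear in $d$ and $K^2$. The constants in the bias bounds may still be exponential in $d$.

The lower bounds concern the worst encoder, and a particular encoder may allow faster rates. Our examples are discrete. They become examples with Lebesgue densities when each atom is replaced by an interval.

## 3 Applications: mutual information and total correlation

Assume $I_\chi<\infty$ and $\sup_x\kappa(x)\le\bar\kappa$. The mutual information is $I(X;Z)=\mathbb E\kappa(X)-\mathrm{KL}(Q_Z\|P)$. The estimator discussed in [1, Section 4] is
$$\hat I_N=\frac1N\sum_i\mathrm{KL}(Q_{Z|X_i}\|\hat Q^N_Z)=\frac1N\sum_i\kappa(X_i)-\mathrm{KL}(\hat Q_Z^N\|P).$$
Theorem 1, inequality (1) and Hoeffding's inequality give, with probability at least $1-\delta$,
$$|\hat I_N-I(X;Z)|\le\frac{I_\chi}N+\Big(\frac{3\bar\kappa}2+2\Big)\sqrt{\frac{2\log(4/\delta)}N}.$$

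If $P$ is a product of $d$ factors, the total correlation of $Q_Z$ is $\mathrm{KL}(Q_Z\|P)-\sum_j\mathrm{KL}(Q_{Z_j}\|P_{Z_j})$. Both assumptions pass to the marginals by data processing. A union bound over these $d+1$ terms therefore gives the rate $N^{-1/2}$ for the plug-in total correlation. By (2), both conclusions apply to the Gaussian encoders of Section 2.4, for every data distribution.

## 4 Conclusion

The index of $f$ at zero determines the worst-case bias of RAM, the scale of its fluctuations, and the minimax rate. Under the fourth moment condition of [1], RAM is minimax rate-optimal precisely for indices $a\ge2/3$. This includes KL and JS and excludes $\mathrm H^2$. Our corrected estimator depends on $k$ and is defined by an exact integral over $P$. Adaptation to $k$ and an efficient Monte-Carlo version remain to be studied.

## A Generators and their indices

For $c>0$, let $\varphi_c$ satisfy $\varphi_c''(x)=x^{c-2}$ and $\varphi_c(1)=\varphi_c'(1)=0$. Explicitly,
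$$\varphi_c(x)=\frac{x^c-1-c(x-1)}{c(c-1)}\quad(c\neq1),\qquad\varphi_1(x)=x\log x-x+1 .$$

| Divergence | $f(x)$ | $f''(x)$ | Index |
|---|---|---|---|
| KL | $\varphi_1(x)$ | $1/x$ | $1$ |
| $\mathrm H^2$ | $(1-\sqrt x)^2$ | $\frac12x^{-3/2}$ | $1/2$ |
| JS | $(1+x)\log\frac2{1+x}+x\log x$ | $\frac1{x(1+x)}$ | $1$ |
| $f_\beta$, $\beta\ne1$ | $\frac\beta{\beta-1}\big[(1+x^\beta)^{1/\beta}-2^{1/\beta-1}(1+x)\big]$ | $\beta x^{\beta-2}(1+x^\beta)^{1/\beta-2}$ | $\beta$ |
| $f_\alpha$ | $\varphi_{(1+\alpha)/2}(x)$ | $x^{(\alpha-3)/2}$ | $\frac{1+\alpha}2$ |

In every row except the first, $f''$ is integrable at infinity, so Theorem 3(i) applies.

## B Proofs

### B.1 Proof of Theorems 1 and 2

Fix $z$ and put $Y=r_X(z)$, $\mu=r(z)$ and $\bar Y=\hat r(z)$. Under either hypothesis, $Y$ has finite variance for $P$-almost every $z$. Points with $\mu=0$ contribute no bias, so assume $\mu>0$. Define
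$$J_c=\mathbb E\varphi_c(\bar Y)-\varphi_c(\mu),\qquad y=\frac{\operatorname{Var}Y}{N\mu^2}.$$

**Lemma 1.** *For $0<c\le2$ we have $J_c\le\mu^cy/c$. In addition,*
$$J_c\le\frac{\mu^c}{c(1-c)}\ \ (c<1),\qquad J_1\le\mu\log(1+y),\qquad J_c\le\frac{\mu^c(1+y)^{c/2}}{c(c-1)}\ \ (1<c\le2).\tag{3}$$

*Proof.* The variable $R=\bar Y/\mu$ has mean $1$ and variance $y$, and $J_c=\mu^c\,\mathbb E\varphi_c(R)$. Taylor's formula gives
$$\varphi_c(x)=(x-1)^2\int_0^1(1-s)(1-s+sx)^{c-2}ds\le(x-1)^2\int_0^1(1-s)^{c-1}ds=\frac{(x-1)^2}c,$$
which proves the first claim. The bounds in (3) follow, in order, from $\mathbb ER^c\ge0$, $\mathbb E[R\log R]\le\log\mathbb ER^2$ and $\mathbb ER^c\le(\mathbb ER^2)^{c/2}$. ∎

If $g-f$ is convex, the Jensen gap of $f$ is at most that of $g$. Hence, for $f\in\mathcal F(a,L)$,
$$\mathbb Ef(\bar Y)-f(\mu)\le\begin{cases}L(J_a+J_1)&\text{if }a<1,\\ LJ_c\ \text{ for every }c\in[1,a]&\text{if }a\ge1.\end{cases}\tag{4}$$

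*Proof of Theorem 1.* We have $J_1\le\mu y$ and $\int\mu y\,dP=I_\chi/N$. For $a<1$, Lemma 1 gives
$$a(1-a)J_a\le\mu^a\min(1,y)\le(\mu y)^a.$$
Integrate (4) and use the concavity of $x^a$. ∎

*Proof of Theorem 2.* Let $k'=1/\rho\in(1,2]$ and $s=(\mathbb EY^k)^{1/k}N^{-\rho}$. Hölder's inequality gives $\mathbb EY^2\le\mu^{2-k'}(\mathbb EY^k)^{1/(k-1)}$, so $y\le(s/\mu)^{k'}$.

Let $0<c\le k'$. If $\mu\ge s$, then $y\le(s/\mu)^c$, and hence $J_c\le s^c/c$. If $\mu<s$, then $y\le(s/\mu)^2$, and (3) gives $J_c\le C_cs^c$. For $c=1$ this step uses $\log(1+x^2)\le x$. Since $c\le k$, Jensen's inequality yields
$$\int J_c\,dP\le C_c\,m_k^{c/k}N^{-c\rho}.$$
Insert this into (4), with $c\in\{a,1\}$ if $a<1$ and $c=\min(a,k')$ otherwise. ∎

### B.2 Proof of Theorem 3

We use the following consequence of Marton's transportation inequality [12, Theorem 8.6]. Suppose that $F$ and $c_i\ge0$ are measurable and that, for all samples $\mathbf x,\mathbf y$,
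$$F(\mathbf y)-F(\mathbf x)\le\sum_ic_i(\mathbf x)\mathbf 1\{x_i\ne y_i\},\qquad\sum_ic_i(\mathbf x)^2\le v .$$
Then $\mathbb P(|F-\mathbb EF|\ge s)\le2e^{-s^2/(2v)}$ under any product measure.

Write $f=f(0)-g+h$, where $g(x)=f(0)-f(\min(x,1))$ and $h(x)=f(\max(x,1))$. The function $g$ is concave and nondecreasing, with $g(0)=0$ and $g(x)\le Ax^b$ for all $x\ge0$. The function $h$ is convex and nondecreasing. For a sample $\mathbf x$, put
$$u_{\mathbf x}=\frac1N\sum_ir_{x_i},\qquad G(\mathbf x)=\int g(u_{\mathbf x})\,dP,\qquad H(\mathbf x)=\int h(u_{\mathbf x})\,dP.$$

**The term $G$.** Let $w_i=r_{x_i}/(Nu_{\mathbf x})$, with $w_i=0$ where $u_{\mathbf x}=0$. Then $\sum_iw_i\le1$. Let $\Delta=\{i:x_i\ne y_i\}$. Since $u_{\mathbf y}\ge(1-\sum_{i\in\Delta}w_i)u_{\mathbf x}$, monotonicity and concavity give $g(u_{\mathbf y})\ge(1-\sum_{i\in\Delta}w_i)g(u_{\mathbf x})$. Therefore
$$G(\mathbf x)-G(\mathbf y)\le\sum_{i\in\Delta}d_i(\mathbf x),\qquad d_i(\mathbf x):=\int w_i\,g(u_{\mathbf x})\,dP.$$
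As $2b\le1$, we have $w_iu_{\mathbf x}^{2b}\le(w_iu_{\mathbf x})^{2b}=(r_{x_i}/N)^{2b}$. The integral of the last expression is at most $N^{-2b}$ by Jensen's inequality. By Cauchy–Schwarz,
$$\sum_id_i(\mathbf x)^2\le A^2\sum_i\int w_i\,dP\int w_iu_{\mathbf x}^{2b}\,dP\le A^2N^{-2b}.\tag{5}$$

**The term $H$.** In case (i), $H\le\Lambda$. In general, $h\le L\varphi_1$ and convexity give $H(\mathbf x)\le\frac LN\sum_i\kappa(x_i)$. If $\mathbf x$ and $\mathbf y$ differ only in coordinate $i$, then
$$H(\mathbf x)-H(\mathbf y)\le\int h'(u_{\mathbf x})(u_{\mathbf x}-u_{\mathbf y})\,dP\le\frac1N\int r_{x_i}h'(u_{\mathbf x})\,dP.$$
In case (i), this is at most $\Lambda/N$. In general, $h'(u)\le L\log\max(u,1)$ and $\int\max(u_{\mathbf x},1)\,dP\le2$. The entropy inequality $\int r_x\log\psi\,dP\le\kappa(x)+\log\int\psi\,dP$ then gives
$$H(\mathbf x)-H(\mathbf y)\le L(\kappa(x_i)+\log2)/N.\tag{6}$$
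So in both cases, changing one coordinate changes $H$ by at most $\Lambda/N$.

**Conclusion.** Marton's inequality applies to $\hat D_N=f(0)-G+H$ with $c_i=d_i+\Lambda/N$. By (5), we may take $\sqrt v=AN^{-b}+\Lambda N^{-1/2}$. This proves the tail bound.

For the variance, use the Efron–Stein inequality $\operatorname{Var}W\le\sum_i\mathbb E(W-W^{(i)})_+^2$, where $W^{(i)}$ is computed with $X_i$ resampled. By (5), $\operatorname{Var}G\le A^2N^{-2b}$. Also,
$$(\kappa(x)+\log2)^2\le\log^2\Big(2\int r_x^2\,dP\Big)\le2\int r_x^2\,dP.$$
Thus $H$ is square integrable, and (6) gives $\operatorname{Var}H\le2L^2m_2/N$. Adding the two standard deviations completes the proof. ∎

### B.3 Proof of Theorem 4

All our lower bounds use one family of models. Fix a small constant $w\in(0,1/2]$. The parameters are an integer $S\ge1$, a number $t\in[1,S]$ and a vector $\theta\in[0,1]^S$.

Let $\mathcal Z=\{0,\dots,S\}$, with $P(0)=1-w$ and $P(j)=w/S$ for $j\ge1$. The input is $X=(J,\xi)$, where $J$ is uniform on $\{1,\dots,S\}$ and $\xi$ is Bernoulli$(\theta_J)$ given $J$. The encoder is
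$$r_{(j,\xi)}(j)=t\xi,\qquad r_{(j,\xi)}(0)=\frac{1-wt\xi/S}{1-w}\in[1,2],\qquad r_{(j,\xi)}=0\ \text{ elsewhere}.$$
It does not depend on $\theta$. For $j\ge1$,
$$r(j)=\frac{t\theta_j}S,\qquad\int r_{(j,\xi)}^k\,dP\le(1-w)^{1-k}+\frac{w\xi t^k}S,\qquad I_\chi\le\int\sup_xr_x\,dP-1\le wt.\tag{7}$$
Choose $w\le I_0$ so small that $(1-w)^{1-k}+w\le B$.

**Bias from missing labels.** The Jensen gap at $z$ is the expectation of the nonnegative quantity $f(\hat r)-f(r)-f'(r)(\hat r-r)$. For $0<\varepsilon\le1$,
$$f(0)-f(\varepsilon)\ge f(0)-f(\varepsilon)+\varepsilon f'(\varepsilon)=\int_0^\varepsilon xf''(x)\,dx\ge\frac{\ell\varepsilon^a}a.\tag{8}$$
Take $\theta\equiv1$ and $2\le N\le S\le2N$. For each $j\ge1$, we have $\hat r(j)=0$ with probability $(1-1/S)^N\ge1/4$. Hence
$$\mathrm{Bias}_N\ge\frac{w\ell}{4a}\Big(\frac tS\Big)^a.$$
By (7), the choice $t=1$ is admissible in (i) and gives order $N^{-a}$. The choice $t=S^{1/k}$ is admissible in (ii) and gives order $N^{-a\rho}$.

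**A Bernoulli input.** Take $S=t=1$, which is admissible in all three parts. Then $\hat r(1)=\bar\xi$, the sample mean of the $\xi_i$. Since $f''$ is bounded away from zero near $1/2$, convexity gives
$$f(x)-f(\tfrac12)-f'(\tfrac12)(x-\tfrac12)\ge c(x-\tfrac12)^2\quad\text{on }[0,1].$$
So $\theta=1/2$ gives $\mathrm{Bias}_N\ge cw/(4N)$. This completes (i) and (ii).

In this model, $D=\Psi(\theta)$ and $\hat D_N=\Psi(\bar\xi)$, where
$$\Psi(\theta)=wf(\theta)+(1-w)f\Big(\frac{1-w\theta}{1-w}\Big).$$
Both summands are nonincreasing on $[0,1]$. Thus $\Psi'(1/2)\le wf'(1/2)<0$, and (8) gives $\Psi(0)-\Psi(1/N)\ge w\ell N^{-a}/a$.

For $\theta=1/2$, the delta method gives a nondegenerate normal limit at scale $N^{-1/2}$. For $\theta=1/N$, each of the events $\bar\xi=0$ and $\bar\xi=1/N$ has probability at least $1/4$. With probability at least $1/4$, the distance of $\hat D_N$ from any given constant is therefore at least $cN^{-1/2}$ in the first case and $cN^{-a}$ in the second. This proves (iii).

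**A single model.** The model giving the bias $N^{-1}$ is already independent of $N$. For the other bias bounds, take the missing-label models with $S=2^n$, $n\ge1$. Let $X$ consist of independent inputs for all of them, and let $\mathcal Z$ be the disjoint union of their output spaces. Under both the prior and the encoder, select component $n$ with probability $6/(\pi n)^2$. Then $I_\chi$, $\int r_x^k\,dP$ and $\mathrm{Bias}_N$ are the corresponding weighted averages. A component with $N\le2^n\le2N$ gives the claim. ∎

### B.4 Proof of Theorem 5: upper bound

By Theorems 2 and 3, RAM has root mean squared error $O(N^{-1/2}+N^{-a\rho})$. This proves the upper bound when $a\rho\ge1/2$. Assume from now on that $a\rho<1/2$. Since $\rho\ge1/2$, this forces $a<1$.

For a polynomial $\Pi(u)=\sum_{j=0}^n\pi_ju^j$ with $1\le n\le N$, let
$$\tilde\Pi(u_1,\dots,u_N)=\sum_{j=0}^n\pi_j\binom Nj^{-1}\sum_{\Gamma\subseteq\{1,\dots,N\},\,|\Gamma|=j}\ \prod_{i\in\Gamma}u_i .$$
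This is the unique symmetric polynomial that is affine in each variable and equals $\Pi$ on the diagonal.

**Lemma 2.** *For $t>0$, put $U_i=\min(r_{X_i}/t,1/2)$ and $u=\mathbb EU_1$, both functions of $z$. Then $W=\int\tilde\Pi(U_1,\dots,U_N)\,dP$ satisfies*
$$\mathbb EW=\int\Pi(u)\,dP,\qquad\operatorname{Var}W\le\frac2t\exp\Big(\frac{e^2n^2}N\Big)\sup_{[0,1]}|\Pi|^2 .$$

*Proof.* The formula for the mean follows from independence. Assume $\sup_{[0,1]}|\Pi|=1$, and write $a_j=\Pi^{(j)}(u)/j!$ and $\sigma^2=u(1-u)$. We first show that
$$|a_j|\sigma^j\le(en/j)^j\qquad(j\ge1).\tag{9}$$
We may assume $\sigma>0$. Write a complex number $u+\zeta$ as $\sin^2(\omega/2)$. The function $\Pi(\sin^2(\omega/2))$ is a trigonometric polynomial of degree at most $n$, bounded by $1$ on the real line. The maximum principle therefore gives $|\Pi(u+\zeta)|\le e^{n|\operatorname{Im}\omega|}$.

By the arithmetic–geometric mean inequality,
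$$|u+\zeta|\le u+\operatorname{Re}\zeta+\frac{|\zeta|^2}{2u},\qquad|1-u-\zeta|\le1-u-\operatorname{Re}\zeta+\frac{|\zeta|^2}{2(1-u)}.$$
The left sides sum to $\cosh(\operatorname{Im}\omega)\ge1+(\operatorname{Im}\omega)^2/2$. Hence $|\operatorname{Im}\omega|\le|\zeta|/\sigma$. Cauchy's estimate on the circle $|\zeta|=j\sigma/n$ proves (9).

By the uniqueness of $\tilde\Pi$, we may expand it around $u$ to obtain
$$W-\mathbb EW=\sum_{j=1}^n\binom Nj^{-1}\sum_{|\Gamma|=j}W_\Gamma,\qquad W_\Gamma=\int a_{|\Gamma|}\prod_{i\in\Gamma}(U_i-u)\,dP.$$
The $W_\Gamma$ are orthogonal, because each is centred in every variable on which it depends.

Take $\Gamma=\{1,\dots,j\}$ and $V=a_j\prod_{i=2}^j(U_i-u)$. Given $X_2,\dots,X_j$, the variable $W_\Gamma$ is the centred version of $\int U_1V\,dP$. Since $\int r_{X_1}\,dP=1$, we have $\int U_1\,dP\le1/t$. By Cauchy–Schwarz and independence,
$$\mathbb EW_\Gamma^2\le\frac1t\,\mathbb E\int U_1V^2\,dP=\frac1t\int a_j^2\,u\,(\operatorname{Var}U_1)^{j-1}dP\le\frac2t\int a_j^2\sigma^{2j}\,dP.$$
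The last step uses $\operatorname{Var}U_1\le\sigma^2$ and $u\le2\sigma^2$. Finally, (9) and $\binom Nj\ge(N/j)^j$ give
$$\operatorname{Var}W\le\frac2t\sum_{j\ge1}\Big(\frac{e^2n^2}{jN}\Big)^j\le\frac2t\exp\Big(\frac{e^2n^2}N\Big).\qquad∎$$

**Splitting $f$.** Set
$$n=\Big\lfloor\frac1e\sqrt{\frac{N\log N}{2k}}\Big\rfloor,\qquad t=n^{2/k},\qquad\varepsilon=\frac t{n^2}=t^{1-k}\asymp(N\log N)^{-\rho},\qquad\eta=N^{-\rho}(\log N)^{\frac1{1-a}}.$$
For large $N$, we have $\sqrt N\le n\le N$ and $\varepsilon\le\eta<1$. Define
$$f_2(x)=\int_0^\eta(y-x)_+f''(y)\,dy,\qquad f_1=f-f_2.$$
Then $f_1''=f''\mathbf 1_{(\eta,\infty)}$ almost everywhere, so $f_1$ belongs to both $\mathcal F(a,L)$ and $\mathcal F(1,L\eta^{a-1})$.

Let $T_1=\int f_1(\hat r)\,dP$. By Theorem 2, its bias as an estimator of $\int f_1(r)\,dP$ is at most
$$C\eta^{a-1}N^{-\rho}=CN^{-a\rho}/\log N=O(\varepsilon^a).$$
By Theorem 3, its standard deviation is $O(N^{-\min(a,1/2)})=O(N^{-1/2}+\varepsilon^a)$.

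**Approximating $f_2$.** We have
$$0\le f_2\le C\eta^a,\qquad|f_2'(x)|\le Cx^{a-1},\qquad|f_2''(x)|\le Cx^{a-2}\ \text{ a.e.}$$
In particular, $|f_2(x)-f_2(y)|\le C|x-y|^a$. Let $\Phi(\omega)=f_2(x(\omega))$, where $x(\omega)=t\sin^2(\omega/2)$. Since $x'^2\le tx$ and $|x''|\le t/2$,
$$|\Phi''(\omega)|\le Ct\,x(\omega)^{a-1}\le Ct^a\operatorname{dist}(\omega,2\pi\mathbb Z)^{2a-2}\quad\text{a.e.}$$
It follows that $|\Phi(\omega+h)-2\Phi(\omega)+\Phi(\omega-h)|\le Ct^ah^{2a}$ for all $\omega$ and all $h>0$. If $\operatorname{dist}(\omega,2\pi\mathbb Z)\ge2h$, this comes from the bound on $\Phi''$. Otherwise, all three values are within $C(th^2)^a$ of $f_2(0)$.

Jackson's theorem for the second modulus of smoothness [16, Chapter 7, §2] states that a continuous $2\pi$-periodic function can be approximated uniformly by a trigonometric polynomial of degree at most $n$, with error at most an absolute constant times the supremum of its absolute second differences of step at most $1/n$. As $\Phi$ is even, the approximant can be taken even. It is then a polynomial $\Pi$ of degree at most $n$ in $\sin^2(\omega/2)$. Hence
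$$\sup_{u\in[0,1]}|\Pi(u)-f_2(tu)|\le C\varepsilon^a,\qquad\sup_{[0,1]}|\Pi|\le C\eta^a.$$

**The estimator.** Let $T=T_1+W$, with $W$ as in Lemma 2 for this $\Pi$ and $t$. The truncation error satisfies
$$0\le r-tu=\mathbb E(r_X-t/2)_+\le(2/t)^{k-1}\,\mathbb Er_X^k,$$
so $\int(r-tu)\,dP\le2^{k-1}B\varepsilon$. The Hölder continuity of $f_2$ and Jensen's inequality give
$$\Big|\mathbb EW-\int f_2(r)\,dP\Big|\le C\varepsilon^a+C\int(r-tu)^a\,dP=O(\varepsilon^a).$$
Since $t\ge N^{1/k}$ and $\exp(e^2n^2/N)\le N^{1/(2k)}$, Lemma 2 gives
$$\operatorname{Var}W\le C\eta^{2a}N^{-1/(2k)}=o(\varepsilon^{2a}).$$
Combining the bounds for $T_1$ and $W$ yields $(\mathbb E(T-D)^2)^{1/2}=O(N^{-1/2}+\varepsilon^a)$, uniformly over all models with $m_k\le B$. ∎

### B.5 Proof of Theorem 5: lower bound

**The term $N^{-1/2}$.** In the Bernoulli model of B.3, compare $\theta=\frac12$ with $\theta=\frac12+\frac1{4\sqrt N}$. The KL divergence of the second sample law from the first is at most $1/4$, so their total variation distance is below $1/2$. Since $\Psi'(1/2)\ne0$, the two values of $D$ differ by at least $cN^{-1/2}$. Le Cam's two-point bound gives $\mathcal R_N\ge c'N^{-1/2}$.

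Together with Theorem 4(ii), this proves the lower bound claimed for RAM. It remains to prove $\mathcal R_N\ge c(N\log N)^{-a\rho}$ when $a\rho<1/2$, so again $a<1$.

**Lemma 3.** *Let $0<a<1$ and $0<c_1\le c_2$. There are $c_3,C_3>0$ such that, for every integer $n\ge1$, some probability measures $\nu_0,\nu_1$ on $[0,n^2]$ have equal moments up to order $n$, have means at most $C_3$, and satisfy*
$$\Big|\int\gamma\,d\nu_0-\int\gamma\,d\nu_1\Big|\ge c_3\quad\text{whenever }c_1v^a\le\gamma(v)\le c_2v^a\text{ on }[0,n^2].$$

*Proof.* Take the nodes $\tau,\frac12,1,4,\dots,n^2$, where $0<\tau\le1/4$. The Lagrange weights for evaluation at zero are $\lambda_v=\prod_{v'\ne v}v'/(v'-v)$, with the product over the other nodes. The signed measure $\nu=\delta_0-\sum_v\lambda_v\delta_v$ annihilates all polynomials of degree at most $n+1$.

Let $C_0=\prod_{j\ge1}(1-\frac1{2j^2})^{-1}<\infty$. Using
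$$\prod_{i\le n,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(n!)^2}{(n-j)!\,(n+j)!}\le2,$$
we obtain
$$1\le\lambda_\tau\le2C_0,\qquad|\lambda_{1/2}|\le4C_0\tau,\qquad|\lambda_{j^2}|\le3\tau j^{-4}.$$
Therefore
$$\sum_v\lambda_v\gamma(v)\ge c_1\tau^a-c_2\tau\Big(4C_0+3\sum_{j\ge1}j^{-2}\Big).$$
Since $a<1$, we can fix $\tau$, independently of $n$, so that the right side is at least $c_1\tau^a/2$. Note also that $\gamma(0)=0$.

The positive and negative parts of $\nu$ have the same mass, which is at least $1$ and bounded uniformly in $n$. The integral $\int v\,d|\nu|$ is also bounded uniformly in $n$. Normalizing the two parts gives $\nu_0$ and $\nu_1$. ∎

**The priors.** Apply Lemma 3 with $c_1=\ell/a$ and $c_2=L/(a(1-a))$. In the family of B.3, choose $w$ so that $(1-w)^{1-k}+w(C_3+1)\le B$, and set
$$n=\lceil\log N\rceil,\qquad S=\lceil e^3N/n\rceil,\qquad t=(Sn^2)^{1/k},\qquad\varepsilon=\frac t{Sn^2}\asymp(N\log N)^{-\rho}.$$
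For large $N$, we have $t\le S$ and $\varepsilon n^2\le1$. Under prior $i\in\{0,1\}$, draw $V_1,\dots,V_S$ independently from $\nu_i$ and put $\theta_j=V_j/n^2$. Write $\bar V$ for the average of the $V_j$. By (7),
$$r(j)=\varepsilon V_j,\qquad m_k\le(1-w)^{1-k}+w\bar V.$$

**The divergences are separated.** Let $\gamma(v)=\varepsilon^{-a}(f(0)-f(\varepsilon v))$. By (8) and the upper bound on $f''$, this function satisfies the condition of Lemma 3. Moreover,
$$D=(1-w)f\Big(\frac{1-w\varepsilon\bar V}{1-w}\Big)+wf(0)-\frac{w\varepsilon^a}S\sum_{j=1}^S\gamma(V_j).$$
Both $\bar V$ and $\frac1S\sum_j\gamma(V_j)$ have variance $O(n^4/S)=o(1)$. Also, $f$ is Lipschitz on $[1,2]$ and $\varepsilon=o(\varepsilon^a)$. Under prior $i$, with probability tending to one, we therefore have $m_k\le B$ and
$$D=(1-w)f\Big(\frac1{1-w}\Big)+wf(0)-w\varepsilon^a\int\gamma\,d\nu_i+o(\varepsilon^a).\tag{10}$$
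The two centres in (10) are at least $wc_3\varepsilon^a$ apart.

**The samples are indistinguishable.** The labels $J_1,\dots,J_N$ have the same law under both priors. The probability that some label appears more than $n$ times is at most
$$S\binom Nn S^{-n}\le S\Big(\frac{eN}{Sn}\Big)^n\le Se^{-2n}\to0.$$
Condition on labels outside this event. The marginal probability of any sequence $\xi_1,\dots,\xi_N$ is then a product of terms $\mathbb E[\theta_j^{p_j}(1-\theta_j)^{q_j}]$ with $p_j+q_j\le n$. These terms agree under the two priors. So the total variation distance between the two marginal laws of the sample tends to zero.

Suppose that $\mathcal R_N=o(\varepsilon^a)$ along a subsequence. For the encoders just constructed, there would then be estimators with root mean squared error $o(\varepsilon^a)$, uniformly over $m_k\le B$. Choosing the centre in (10) nearest to the estimate would identify the prior with both error probabilities tending to zero. This contradicts the vanishing total variation distance. Hence $\mathcal R_N\ge c(N\log N)^{-a\rho}$ for all large $N$. ∎
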